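# ChainE: Near-Optimal Regret–Evaluation Trade-off for Ensemble Formation with Kernel Utility Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An edge server that forms a deep neural network (DNN) ensemble for each batch of tasks cannot afford to predict the utility of every ensemble. The NeuE-S algorithm of Bai, Chen, and Xu evaluates about $T^{D/(D+2)}$ representative ensembles per slot, where $T$ is the horizon and $D$ is a covering exponent of the decision space. Its regret bound, $O(T^{(D+1)/(D+2)})$, treats the effective dimension of the predicting network as a constant. This article removes the effective dimension and determines the trade-off between regret and evaluations up to logarithmic factors. We assume an arbitrary context sequence fixed in advance, and a Lipschitz utility of bounded norm in the network's feature space. For features with smoothness $\nu\ge0$ in the decision, an algorithm called ChainE uses $n$ evaluations per slot and has regret

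$$\tilde O\big(T^{\frac{\kappa+1}{\kappa+2}}+Tn^{-\bar\nu/D}\big),\qquad \bar\nu=\max\{1,\nu\},\quad \kappa=2+\frac{(D-2\nu)_+}{\bar\nu}.$$

The context dimension does not appear. Both terms are necessary when the network is accessed as a black box. For $\nu>1$ and $D>2$, the regret and the evaluation count are both polynomially smaller than those stated for NeuE-S. For the ReLU neural tangent kernel with at least two hidden layers and integer $D\ge1$, the optimal regret exponent is $(D+2)/(D+3)$.

**INDEX TERMS** DNN ensemble formation, contextual bandit, neural tangent kernel, chaining

## I. INTRODUCTION

Combining several DNNs can improve an edge AI service, but the best combination changes with the incoming tasks. Bai, Chen, and Xu [1] modeled this DNN ensemble formation (DEF) problem as a contextual bandit. Their algorithm NeuE trains a utility predicting network (UPN) and runs it on every ensemble. Its faster variant, NeuE-S, runs the UPN on one representative from each group of similar ensembles. The main theorem of [1] states that NeuE-S has regret $O(T^{(D+1)/(D+2)})$, where $D$ is the exponent written $D'$ there. Three issues remain.

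1) *The effective dimension is hidden.* The guarantee for NeuE comes from NeuralUCB [2], whose regret is $\tilde O(\tilde d\sqrt T)$. Here $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) on all context–decision pairs. Adding the discretization error gives

$$\tilde O\big(\tilde d\sqrt T+T^{\frac{D+1}{D+2}}\big).\tag{1}$$

This yields the stated rate only if $\tilde d=\tilde O(T^{D/(2D+4)})$. With varied contexts, $\tilde d$ can exceed $\sqrt T$, and (1) is then vacuous.

2) *Similarity is used at one scale.* NeuE-S uses the metric to discard ensembles. Similar ensembles also have similar UPN features, so the difference between their utilities can be estimated with little noise.

3) *The price of saving evaluations is unknown.* No lower bound in [1] relates regret to the number of UPN evaluations.

We address these issues for a linearized UPN or its kernel limit, with contexts fixed in advance. This is the regime on which the analysis of [2] rests. Our contributions are as follows.

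1) We design ChainE, which trains $O(\log^2T)$ copies of the UPN by plain stochastic gradient descent (SGD). It reads coarse utility differences from copies with small step sizes and fine differences from copies with large step sizes.

2) We bound its regret for every evaluation budget, with no dependence on $\tilde d$ or on the context space (Theorem 1). Table 1 lists the main cases. A switching rule also retains the guarantee (1) when $\tilde d$ is small (Corollary 1).

3) We prove a matching lower bound for every $D$, $\nu$, and budget under black-box access (Theorem 2).

4) We prove that the exponent $(D+2)/(D+3)$ is optimal for the ReLU NTK with at least two hidden layers and integer $D\ge1$ (Theorem 3). For that kernel, a norm bound and the Lipschitz condition alone cannot give the exponent stated in [1].

**TABLE 1. Exponents of $T$, ignoring logarithmic factors.**

| Method and condition | Regret | Evaluations per slot |
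|---|---|---|
| NeuE-S, small $\tilde d$ | $\frac{D+1}{D+2}$ | $\frac{D}{D+2}$ |
| ChainE, ReLU NTK, $D\ge1$ | $\frac{D+2}{D+3}$ | $\frac{D}{D+3}$ |
| ChainE, $\nu=1$, $D\ge2$ | $\frac{D+1}{D+2}$ | $\frac{D}{D+2}$ |
| ChainE, $1<\nu\le D/2$ | $\frac{D+\nu}{D+2\nu}$ | $\frac{D}{D+2\nu}$ |
| ChainE, $\nu\ge\max\{1,D/2\}$ | $\frac34$ | $\frac{D}{4\nu}$ |

Section II discusses earlier work, and Section III gives the model. Section IV presents ChainE, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

### A. KERNEL AND NEURAL CONTEXTUAL BANDITS

SupKernelUCB [3] improves $\tilde d\sqrt T$ to $\tilde O(\sqrt{\tilde dT})$. For the ReLU NTK on inputs of total dimension $d$, this approach gives $\tilde O(T^{1-1/(2d)})$ [4], which deteriorates as the context dimension grows.

The closest statistical result is due to Hu and Simchi-Levi [5]. They determine the minimax regret of reinforcement learning with Sobolev kernels, in which the state and action dimensions enter differently. For Sobolev kernels of fixed dimension with $\nu\ge1$, we claim no better exponent than theirs. For $\nu=1/2$, the smoothness of the ReLU NTK, their class has regret at least of order $T^{(2D+1)/(2D+2)}$. We show that the Lipschitz condition of [1] permits $\tilde O(T^{(D+2)/(D+3)})$, which is smaller for $D>1$. Our upper bound also needs no Sobolev structure and no geometry on the contexts, and it holds under an evaluation budget.

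### B. DIMENSION-FREE ALGORITHMS

With $K$ arms and an unrestricted feature dimension, inverse gap weighting has regret $O(K^{1/2}T^{3/4})$ [6], [7]. Combined with discretization [8] or smoothing [9], it gives $T^{(2D+3)/(2D+4)}$. Theorem 1 improves this exponent for every $D>0$ and $\nu\ge0$.

The lower bound for $K$ unrelated arms is $\Omega(K^{1/4}T^{3/4})$ [6]. Jin [10] obtains the factor $K^{1/4}$ in finite dimension, against adaptive contexts, with an algorithm that is not polynomial-time. Even an algorithm with regret $K^{1/4}T^{3/4}$, run on representatives, gives only $T^{(D+3)/(D+4)}$. This is our case $\nu=0$, and every $\nu>0$ improves it by a power of $T$.

### C. TECHNIQUES USED IN THIS ARTICLE

Keeping separate data for successive stages goes back to Auer [11]. Our comparison of estimated and true gaps follows the pattern of [12]. Barycentric spanners come from [13], and their reweighting by gaps comes from [14]. The noiseless SGD inequality and the bias–noise decomposition are standard [15], [16]. Telescoping over scales underlies chaining in online learning [17], [18] and multilevel Monte Carlo [19].

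The new step is to assign a different SGD step size to each decision scale, and to explore each scale at a matching rate. This requires only one utility observation per slot.

## III. ENSEMBLE FORMATION WITH AN EVALUATION BUDGET

### A. DNN ENSEMBLE FORMATION PROBLEM

Let $\mathcal Y$ be the finite set of ensembles that satisfy the resource and deadline constraints. The task contexts $\omega_1,\dots,\omega_T$, with $T\ge2$, are arbitrary and are fixed before the interaction.

In slot $t$, the learner observes $\omega_t$, selects $Y^t\in\mathcal Y$, and receives $u^t\in[0,1]$. The utility is drawn afresh from a distribution that depends only on $(\omega_t,Y^t)$. Write $\mu_t(Y)$ for its mean under decision $Y$. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_{Y\in\mathcal Y}\mu_t(Y)-\mu_t(Y^t)\Big).$$

### B. UTILITY PREDICTING NETWORK

The UPN is described by a feature map $\phi$ into a Hilbert space $\mathcal H$, with $\|\phi\|\le1$. Examples are the normalized parameter gradient at initialization and the feature map of the NTK. Put $\phi_t(Y)=\phi(\omega_t,Y)$.

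**Definition 1 (Realizability).** There is an unknown $\theta\in\mathcal H$ with $\|\theta\|\le S$ such that $\mu_t(Y)=\langle\theta,\phi_t(Y)\rangle$ for all $t$ and $Y$.

Up to normalization, this is the norm condition of [2]. If $\mathbf H$ is the Gram matrix of these features and $\boldsymbol\mu$ is the vector of means, the minimum-norm solution has squared norm $\boldsymbol\mu^\top\mathbf H^{-1}\boldsymbol\mu$.

An *evaluation* returns $\phi_s(Y)$ for one decision and one context already observed. For gradient features, it is one forward and backward pass. A *black-box learner with budget $n$* accesses $\phi$ only through evaluations, and makes at most $n\ge1$ of them per slot.

### C. SIMILARITY OF DNN ENSEMBLES

Let $\rho$ be a metric on $\mathcal Y$. The next definition collects the similarity assumptions of [1].

**Definition 2 (Lipschitz Condition and Covering).** For all $t,Y,Y'$, we have $|\mu_t(Y)-\mu_t(Y')|\le\rho(Y,Y')$. For each $r\in(0,1]$, a partition $\mathcal P(r)$ of $\mathcal Y$ is available with at most $cr^{-D}$ cells, each of diameter at most $r$. Here $D>0$.

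**Definition 3 (Feature Smoothness).** The features have smoothness $\nu\ge0$ if there is a map $\psi:\mathcal Y\to\mathbb R^q$, with first coordinate $1$, that has the following property. For every $t$, every $r\in(0,1]$, and every cell $C\in\mathcal P(r)$, some linear map $Q:\mathbb R^q\to\mathcal H$ satisfies

$$\|\phi_t(Y)-Q\psi(Y)\|\le Gr^\nu\qquad(Y\in C).$$

The learner knows $D$, $\nu$, $\psi$, and the constants $c,G,S\ge1$. It need not know $Q$. Every feature map has smoothness $0$. Higher smoothness depends only on the UPN, so it can be checked without knowing the utility.

**Proposition 1 (Smoothness of UPN Features).**

(a) Consider the normalized NTK of a fully connected ReLU network with $m$ hidden layers. Suppose its inputs $z(\omega,Y)$ are unit vectors with $\|z(\omega,Y)-z(\omega,Y')\|\le\rho(Y,Y')$. Then Definition 3 holds with $\nu=1/2$, $q=1$, and $G=\sqrt{\pi m}$, in every input dimension.

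(b) Suppose the decisions lie in a convex subset of $\mathbb R^M$, $\rho$ is Euclidean, and $\nu\ge1$ is an integer. Suppose each $\phi_t$ is $C^\nu$ on that set, with $\nu$-th derivatives along unit directions bounded in norm by $G$. Then Definition 3 holds with $\psi$ the vector of monomials of degree less than $\nu$.

*Proof.* See Appendix A. □

Hölder estimates such as (a) appear in [20]. Part (b) applies, for every integer $\nu\ge1$, to gradient features of a network with a smooth activation and bounded inputs.

## IV. DNN ENSEMBLE FORMATION VIA CHAINED PREDICTIONS

### A. CHAINED UTILITY PREDICTION

Fix an accuracy $\epsilon=2^{-L}$, with $L\ge1$ an integer, and a confidence level $\delta\in(0,1)$. Let $\mathcal Y'$ contain one decision from each cell of $\mathcal P(\epsilon)$. Define

$$h_j=3qG\,2^{-j\nu},\qquad N_j=qc\,2^{jD},\qquad \Lambda=\log\frac{6T(L+1)^2|\mathcal Y'|}{\delta}.$$

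Let $J$ be the smallest $j\in\{0,\dots,L\}$ with $Sh_j\le\epsilon/48$, or $J=L$ if there is none. Scale $j\in\{0,\dots,J\}$ uses the partition $\mathcal P(2^{-j})$ restricted to $\mathcal Y'$, and the step size

$$\eta_j=\min\Big\{1,\ \frac{\epsilon^2}{96^2(J+1)^2h_{j-1}^2\Lambda}\Big\}.\tag{2}$$

Suppose we have gap estimates $g:\mathcal Y'\to[\epsilon,\infty)$. Any finite subset of $\mathbb R^q$ contains at most $q$ vectors that represent all its members with coefficients in $[-2,2]$. These vectors can be found with $\mathrm{poly}(q)$ passes over the set [13].

Apply this fact to the vectors $\psi(Y)/\sqrt{g(Y)}$ in each cell of scale $j$, and call the selected decisions *anchors*. Every $Y\in\mathcal Y'$ then satisfies

$$\psi(Y)=\sum_Z\lambda_{Y,Z}\psi(Z),\qquad|\lambda_{Y,Z}|\le2\sqrt{g(Y)/g(Z)},\tag{3}$$

where $Z$ ranges over the anchors in the cell of $Y$. Let $A_j$ be the set of all anchors at scale $j$, so that $|A_j|\le N_j$. For a real-valued or $\mathcal H$-valued function $f$, define

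$$(I_jf)(Y)=\sum_Z\lambda_{Y,Z}f(Z),\qquad I_{-1}=0.$$

When $q=1$, we may take the anchor to be the decision with the smallest estimated gap in its cell. Then $I_jf$ is just the value of $f$ at that anchor.

ChainE has stages $l=0,\dots,L$, and keeps one parameter $\theta^{l,j}$ for each stage and scale. Stage $l$ builds the operators $I_j$ from its own gap estimates $g^l$ and predicts

$$\hat u^l(Y)=\sum_{j=0}^J\big\langle\theta^{l,j},\,(I_j\phi_t)(Y)-(I_{j-1}\phi_t)(Y)\big\rangle.\tag{4}$$

Computing (4) requires evaluations only at anchors.

A large step size removes bias quickly but leaves more noise in the parameter. At fine scales, the feature difference in (4) is short, so little of that noise reaches the prediction. These are also the scales with many anchors, where fast removal of bias matters most.

### B. DNN ENSEMBLE FORMATION WITH CHAINE

Put $\epsilon_l=2^{-l}$ and $\pi_l=2^l/(2^{L+1}-1)$.

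**Algorithm 1. ChainE**

Initialize every $\theta^{l,j}$ to $0$. In each slot $t=1,\dots,T$:

1. Observe $\omega_t$. Independently draw a stage $l_t$ with law $(\pi_l)$. Set $g^0\equiv1$.
2. For $l=0,\dots,l_t-1$, compute $\hat u^l$ by (4) and set
$$g^{l+1}(Y)=\epsilon_{l+1}+\max_{Y'\in\mathcal Y'}\hat u^l(Y')-\hat u^l(Y).$$
3. Put $l=l_t$. Draw a scale $i$ uniformly from $\{0,\dots,J\}$ and build $A_i$ from $g^l$.
4. Select each $Z\in A_i$ with probability $\epsilon_l/(N_i\,g^l(Z))$. With the remaining probability, select a minimizer of $g^l$. Call the selected ensemble $Y^t$.
5. Observe $u^t$. For this stage only, and for every $j$, update
$$\theta^{l,j}\leftarrow\theta^{l,j}+\eta_j\big(u^t-\langle\theta^{l,j},\phi_t(Y^t)\rangle\big)\phi_t(Y^t).$$

Ties are broken by a fixed rule. Step 4 is well defined because $\min g^l=\epsilon_l$. In kernel form, each parameter is stored as a combination of past features, so its value at an anchor costs at most $t$ kernel computations.

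### C. PERFORMANCE ANALYSIS OF CHAINE

Recall that $\bar\nu=\max\{1,\nu\}$ and $\kappa=2+(D-2\nu)_+/\bar\nu$. From here on, $\tilde O$ hides powers of $\log(T/\delta)$ and constants that depend only on $c,D,\nu,q,G,S$.

**Theorem 1 (Regret Upper Bound of ChainE).** Assume Definitions 1–3, with contexts fixed in advance. For $\epsilon=2^{-L}\in[1/T,1/2]$, ChainE makes $O(\epsilon^{-D/\bar\nu}\log T)$ evaluations per slot. With probability at least $1-\delta$,

$$R(T)=\tilde O\big(T\epsilon+\epsilon^{-\kappa-1}\big).\tag{5}$$

Consequently, for every $n\ge1$, a black-box learner with budget $n$ achieves, with the same probability,

$$R(T)=\tilde O\big(T^{\frac{\kappa+1}{\kappa+2}}+Tn^{-\bar\nu/D}\big).\tag{6}$$

*Proof.* See Appendix B. □

Besides the UPN computations, a slot takes $\tilde O(\epsilon^{-D})$ arithmetic operations. Training takes $O(\log T)$ gradient steps per slot, and no covariance matrix of UPN features is stored or inverted.

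When the effective dimension is small, an upper confidence bound (UCB) rule can do better than (6). A routine switch gives both guarantees. Let $\Gamma=\log\det(I+\mathbf H)$, which is $\tilde d$ up to the logarithmic normalization used in [2].

**Corollary 1.** Under the same assumptions, let $n\ge c$. Without knowing $\Gamma$, a learner with budget $n$ can guarantee, with probability at least $1-2\delta$, both (6) and

$$R(T)=\tilde O\big((1+\Gamma)\sqrt T+Tn^{-1/D}\big).$$

*Proof.* See Appendix C. □

At the NeuE-S budget $n\asymp T^{D/(D+2)}$, the second bound is (1). The corollary therefore contains that guarantee up to logarithmic factors.

## V. LIMITS ON REGRET AND EVALUATIONS

Neither term in (6) can be improved by more than logarithmic factors.

**Theorem 2 (Regret Lower Bound).** Let $D>0$, $\nu\ge0$, $T\ge2$, and $n\ge1$. For every black-box learner with budget $n$, some instance satisfying Definitions 1–3 with $c=S=2$ and $q=G=1$ has

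$$\mathbb E R(T)\ge\max\Big\{\frac1{48}T^{\frac{\kappa+1}{\kappa+2}},\ \frac14T(4n)^{-\bar\nu/D}\Big\}.$$

The first bound also holds for learners that know $\phi$ and have no budget.

*Proof.* See Appendix D. □

Theorem 2 uses specially constructed features. The next result uses the ReLU NTK itself.

**Theorem 3 (Lower Bound for the ReLU NTK).** Fix integers $D\ge1$ and $m\ge2$. Use the normalized ReLU NTK with $m$ hidden layers on inputs $(\omega,Y)/\sqrt2$, where $\omega\in\mathbb S^1$ and $Y\in\mathbb S^D$. Let $\rho$ be the Euclidean metric.

There are constants $c,S,a_0>0$, depending only on $D$ and $m$, with the following property. For all sufficiently large $T$, there is a finite $\mathcal Y\subset\mathbb S^D$ on which every learner has

$$\mathbb E R(T)\ge a_0T^{\frac{D+2}{D+3}}$$

for some instance satisfying Definitions 1 and 2.

*Proof.* See Appendix D. □

By Proposition 1(a), ChainE attains this exponent in every context dimension. For the ReLU NTK, contexts on a circle are therefore as hard as arbitrary contexts, up to logarithmic factors.

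## VI. CONCLUSION

Using ensemble similarity at all scales removes the effective dimension from the regret guarantee for DEF. ChainE does this with a polylogarithmic number of SGD-trained UPN copies. Its trade-off between regret and black-box evaluations is optimal up to logarithmic factors.

The results are theoretical, and we report no experiments. They assume a fixed feature map, known constants, and contexts that do not react to past decisions. The evaluation lower bound does not exclude faster methods that exploit the internal structure of a particular network.

## APPENDIX A. PROOF OF PROPOSITION 1

(a) Define

$$\chi_0(x)=1-\frac{\arccos x}{\pi},\qquad \chi_1(x)=x\chi_0(x)+\frac{\sqrt{1-x^2}}\pi.$$

For unit inputs $z,z'$ at angle $\vartheta$, the normalized NTK is $\Theta_m/(m+1)$, where

$$s_0=\Theta_0=\cos\vartheta,\qquad s_i=\chi_1(s_{i-1}),\qquad\Theta_i=\Theta_{i-1}\chi_0(s_{i-1})+s_i.$$

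The variant $(\Theta_m+s_m)/2$ used in [2] lies between $\Theta_m/2$ and $\Theta_m$ in the positive semidefinite order. Using it changes only constants.

Since $\chi_1'=\chi_0\in[0,1]$ and $\chi_1(1)=1$, we have $x\le\chi_1(x)\le1$. Hence $1-s_i\le\vartheta$ and $1-\chi_0(s_i)\le\vartheta/\pi$. Put $d_i=i+1-\Theta_i$. Then $d_0=1-\cos\vartheta$. Using $\Theta_{i-1}\le i$,

$$d_i=d_{i-1}+\Theta_{i-1}(1-\chi_0(s_{i-1}))+1-s_i\le d_{i-1}+\frac{i\vartheta}\pi+1-\cos\vartheta.$$

Let $x=\|z-z'\|\le2$. Then $1-\cos\vartheta=x^2/2\le x$ and $\vartheta/\pi\le x/2$. Therefore $d_m\le(m+1)(1+m/4)x$, and

$$\|\phi(z)-\phi(z')\|^2=\frac{2d_m}{m+1}\le\Big(2+\frac m2\Big)x\le\pi m x.$$

Take $\psi\equiv1$, and let $Q\psi$ be the feature of any one decision in the cell.

(b) Expand $\phi_t$ to degree $\nu-1$ about a point of the cell. The Taylor polynomial has the form $Q\psi$, and the remainder has norm at most $Gr^\nu/\nu!$. □

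## APPENDIX B. PROOF OF THEOREM 1

For the analysis, define $g_t^l$ and $\hat u_t^l$ for every stage, whether or not the algorithm computes them in slot $t$. Let $p_t^l$ be the law of $Y^t$ given the past and $l_t=l$. Write $\mathbb E_t$ for expectation given the slots before $t$.

Steps 3 and 4, together with $\epsilon/(2\epsilon_l)\le\pi_l\le\epsilon/\epsilon_l$, give

$$\pi_lp_t^l(Z)\ge\frac{\epsilon}{2(J+1)N_j\,g_t^l(Z)}\quad(Z\in A_j),\qquad\sum_Yp_t^l(Y)g_t^l(Y)\le2\epsilon_l.\tag{7}$$

Anchors and interpolation operators always refer to the slot and stage under discussion.

**Step 1: Interpolation.** Write $g=g_t^l$. By (3), $I_j$ reproduces $Q\psi$ on each cell. Since $g\ge\epsilon$,

$$\|\phi_t(Y)-I_j\phi_t(Y)\|\le G2^{-j\nu}\big(1+2q\sqrt{g(Y)/\epsilon}\big)\le h_j\,g(Y)/\epsilon.$$

The final bound also holds for $j=-1$, because $h_{-1}\ge1$. Thus the vectors $v_t^{l,j}(Y)=I_j\phi_t(Y)-I_{j-1}\phi_t(Y)$ satisfy

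$$\|v_t^{l,j}(Y)\|\le2h_{j-1}\,g(Y)/\epsilon.\tag{8}$$

Either $Sh_J\le\epsilon/48$, or $J=L$. In the latter case, the cells of scale $J$ are singletons and $I_J$ is the identity. In both cases,

$$|\langle\theta,I_J\phi_t(Y)-\phi_t(Y)\rangle|\le g(Y)/48.\tag{9}$$

**Step 2: Bias and noise of one copy.** Fix $l$ and $j$. Put

$$x_t=\mathbf 1\{l_t=l\}\phi_t(Y^t),\qquad \xi_t=u^t-\mu_t(Y^t),\qquad M_t=I-\eta_jx_tx_t^\top.$$

The update gives $\theta_t^{l,j}-\theta=b_t^{l,j}+w_t^{l,j}$, where

$$b_1=-\theta,\quad b_{t+1}=M_tb_t,\qquad w_1=0,\quad w_{t+1}=M_tw_t+\eta_j\xi_tx_t.$$

Since $\eta_j\|x_t\|^2\le1$, every $v\in\mathcal H$ satisfies

$$\|M_tv\|^2\le\|v\|^2-\eta_j\langle v,x_t\rangle^2.\tag{10}$$

Telescoping (10) along $(b_t)$ gives

$$\|b_t\|\le S,\qquad\sum_t\langle b_t,x_t\rangle^2\le S^2/\eta_j.\tag{11}$$

For the noise, fix $t$ and $v$. Define $v_{t-1}=v$ and $v_{s-1}=M_sv_s$ for $s<t$. Each $M_s$ is self-adjoint. Unrolling $w_t$ and telescoping (10) along $(v_s)$ therefore gives

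$$\langle w_t,v\rangle=\sum_{s<t}a_s\xi_s,\qquad a_s=\eta_j\langle x_s,v_s\rangle,\qquad\sum_{s<t}a_s^2\le\eta_j\|v\|^2.\tag{12}$$

**Step 3: Independence of the noise.** Generate slot $t$ from three independent variables: the stage $l_t$, a seed for selecting the ensemble, and a seed for drawing the utility. Let $\mathcal G_l$ be generated by all stages, all selection seeds, and the utility seeds of the slots with $l_t<l$.

We claim that $g_t^l$ is $\mathcal G_l$-measurable for every $t$. This is clear for $l=0$. If it holds for $l$, then the anchors, the vectors $v_t^{l,j}(Y)$, and all ensembles selected by stage $l$ are $\mathcal G_l$-measurable. The parameters of stage $l$, and hence all $g_t^{l+1}$, are then $\mathcal G_{l+1}$-measurable. This proves the claim.

Condition on $\mathcal G_l$ and take $v=v_t^{l,j}(Y)$ in (12). The coefficients $a_s$ are fixed, and they vanish unless $l_s=l$. The corresponding $\xi_s$ are independent and centered, and each lies in an interval of length one.

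Apply Hoeffding's inequality and a union bound over $t,l,j$, and $Y\in\mathcal Y'$. With probability at least $1-\delta/3$, all of them satisfy

$$|\langle w_t^{l,j},v_t^{l,j}(Y)\rangle|\le\sqrt{\eta_j\Lambda}\,\|v_t^{l,j}(Y)\|.$$

On this event, (2) and (8) imply

$$\sum_{j=0}^J|\langle w_t^{l,j},v_t^{l,j}(Y)\rangle|\le g_t^l(Y)/48.\tag{13}$$

**Step 4: Prediction error.** Define

$$e_t^{l,j}=\pi_l\sum_Yp_t^l(Y)\langle b_t^{l,j},\phi_t(Y)\rangle^2,\qquad\mathcal E_t=\frac{384q(J+1)^2}{\epsilon}\sum_{l,j}N_je_t^{l,j}.$$

Let $i\in\{j-1,j\}$ with $i\ge0$, and again write $g=g_t^l$. By (3), Cauchy–Schwarz, (7), and $N_i\le N_j$,

$$\langle b_t^{l,j},I_i\phi_t(Y)\rangle^2\le4q\,g(Y)\sum_{Z\in A_i}\frac{\langle b_t^{l,j},\phi_t(Z)\rangle^2}{g(Z)}\le\frac{8q(J+1)N_je_t^{l,j}}\epsilon\,g(Y).$$

Now use Cauchy–Schwarz over $j$, followed by $\sqrt{gx}\le g/48+12x$:

$$\sum_j|\langle b_t^{l,j},v_t^{l,j}(Y)\rangle|\le\Big(g(Y)\,\frac{32q(J+1)^2}\epsilon\sum_jN_je_t^{l,j}\Big)^{1/2}\le\frac{g(Y)}{48}+\mathcal E_t.\tag{14}$$

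Because $\sum_jv_t^{l,j}=I_J\phi_t$, we have

$$\hat u_t^l(Y)-\mu_t(Y)=\sum_j\langle b_t^{l,j}+w_t^{l,j},v_t^{l,j}(Y)\rangle+\langle\theta,I_J\phi_t(Y)-\phi_t(Y)\rangle.$$

Combining (9), (13), and (14) gives, on the event of Step 3,

$$|\hat u_t^l(Y)-\mu_t(Y)|\le g_t^l(Y)/16+\mathcal E_t.\tag{15}$$

**Step 5: Estimated and true gaps.** Fix $t$ and omit it from the notation. Put $\mu^*=\max_{\mathcal Y'}\mu$ and $\Delta=\mu^*-\mu$. We show by induction on $l$ that, on $\mathcal Y'$,

$$g^l\le2\Delta+2\epsilon_l+4\mathcal E,\qquad\Delta\le2g^l+3\mathcal E.\tag{16}$$

Both inequalities hold for $g^0\equiv1$. Suppose they hold for $l$. By (15),

$$|\hat u^l-\mu|\le\Delta/8+s,\qquad\text{where } s=\epsilon_l/8+5\mathcal E/4.$$

Every prediction is thus at most $\mu^*+s$, and the prediction at a maximizer of $\mu$ is at least $\mu^*-s$. Hence $|\max\hat u^l-\mu^*|\le s$, and

$$|g^{l+1}-\epsilon_{l+1}-\Delta|\le\frac\Delta8+2s=\frac\Delta8+\frac{\epsilon_{l+1}}2+\frac52\mathcal E.$$

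It follows that

$$\tfrac78\Delta-\tfrac52\mathcal E\le g^{l+1}\le\tfrac98\Delta+\tfrac32\epsilon_{l+1}+\tfrac52\mathcal E,$$

which implies (16) for $l+1$.

By (7) and (16), on the event of Step 3,

$$\mathbb E_t\Delta_t(Y^t)=\sum_l\pi_l\sum_Yp_t^l(Y)\Delta_t(Y)\le4(L+1)\epsilon+3\mathcal E_t.\tag{17}$$

**Step 6: Summation over slots.** For adapted variables $X_t\in[0,1]$, each of the inequalities

$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\Lambda,\qquad\sum_tX_t\le2\sum_t\mathbb E_tX_t+\Lambda$$

fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality and the bounds $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$ and $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$.

Apply the first inequality to $\langle b_t,x_t\rangle^2/S^2$ for each $(l,j)$. Its conditional mean is $e_t^{l,j}/S^2$, so (11) gives

$$\sum_te_t^{l,j}\le2S^2(\eta_j^{-1}+\Lambda).$$

Apply the second inequality to $\Delta_t(Y^t)$. By the Lipschitz condition, restricting decisions to $\mathcal Y'$ costs at most $T\epsilon$. Using (17), with total failure probability at most $\delta$,

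$$R(T)\le(8L+9)T\epsilon+\Lambda+\frac{4608\,qS^2(L+1)^3}{\epsilon}\sum_{j=0}^JN_j(\eta_j^{-1}+\Lambda).\tag{18}$$

**Step 7: Rates.** We have $2^J=O(\epsilon^{-1/\bar\nu})$. For $\nu\le1$, this follows from $J\le L$. For $\nu>1$, it follows from $Sh_{J-1}>\epsilon/48$. By (2), the sum in (18) is

$$\tilde O\Big(\sum_{j=0}^J2^{jD}\big(1+\epsilon^{-2}2^{-2j\nu}\big)\Big)=\tilde O\big(\epsilon^{-D/\bar\nu}+\epsilon^{-2-(D-2\nu)_+/\bar\nu}\big)=\tilde O(\epsilon^{-\kappa}),$$

because $D/\bar\nu\le\kappa$. This proves (5).

Each stage makes $O(\sum_jN_j)$ evaluations. The total per slot is therefore at most $C_0\epsilon^{-D/\bar\nu}\log T$, for a constant $C_0$. Given $n$, put

$$\epsilon_*=\max\big\{T^{-1/(\kappa+2)},\ (C_0\log T/n)^{\bar\nu/D}\big\}.$$

If $\epsilon_*\le1/2$, run ChainE with $\epsilon$ equal to the smallest power of two that is at least $\epsilon_*$. Otherwise, play any fixed ensemble, which has regret at most $T\le2T\epsilon_*$. In both cases the budget is respected and (6) holds. □

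## APPENDIX C. PROOF OF COROLLARY 1

Put $r=(c/n)^{1/D}$. Run kernel UCB with ridge parameter $1$ on one representative per cell of $\mathcal P(r)$. Let $\Gamma_t\le\Gamma$ be the log-determinant for the first $t$ selected features, and let $\sigma_t$ be the posterior standard deviation.

By [21], with probability at least $1-\delta$, every ridge prediction in slot $t$ has error at most $\beta_t\sigma_t$, where $\beta_t=S+\sqrt{\Gamma_{t-1}+2\log(1/\delta)}$. Also, $\sum_t\sigma_t(Y^t)^2\le2\Gamma$.

On this event, the regret in slot $t$ is at most the observable quantity $\min\{1,r+2\beta_t\sigma_t(Y^t)\}$. These quantities sum to at most

$$B'=Tr+2\big(S+\sqrt{\Gamma+2\log(1/\delta)}\big)\sqrt{2\Gamma T}.$$

Let $B$ be the explicit bound for budget $n$ from Appendix B. Once the running sum exceeds $B$, start the learner of Theorem 1 afresh. Given the past, the remaining contexts are fixed, so that theorem applies.

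If $B'\le B$, no switch occurs and the regret is at most $B'$. Otherwise it is at most $2B+1$. Hence $R(T)\le2\min\{B,B'\}+1$. □

## APPENDIX D. PROOFS OF THEOREMS 2 AND 3

We use the standard bandit lower bound [22], repeated over contexts as in [6].

**Lemma 1.** Consider $N\le T$ contexts and $K\ge2$ decisions with Bernoulli utilities. In each context, one unknown decision has mean $1/2+\gamma$ and the others have mean $1/2$. Suppose $\gamma\le1/4$ and $T\gamma^2\le NK/32$. Then there is a fixed context sequence on which every learner has $\mathbb ER(T)\ge\gamma T/8$ for some choice of the best decisions.

*Proof.* Present each context for a block of $\tau=\lfloor T/N\rfloor$ slots, and fill any remaining slots arbitrarily. Draw the best decisions independently and uniformly.

Condition on the history before a block, and let $n_k$ count the selections of decision $k$ in that block. Let $\mathbb E_k$ refer to the case where $k$ is best, and $\mathbb E_0$ to the case where all means are $1/2$. Since $\mathrm{kl}(1/2,1/2+\gamma)\le4\gamma^2$, the chain rule and Pinsker's inequality give

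$$\mathbb E_kn_k\le\mathbb E_0n_k+\tau\sqrt{2\gamma^2\,\mathbb E_0n_k}.$$

The average over $k$ is at most $\tau/K+\tau\sqrt{2\gamma^2\tau/K}\le3\tau/4$. Each block thus contributes at least $\gamma\tau/4$ to the expected regret. Finally, $N\tau\ge T/2$. □

**Proof of Theorem 2.** Let $\mathcal Y=\{0,1\}^M$. Set $\rho(Y,Y')=2^{-(i-1)/D}$, where $i$ is the first coordinate in which $Y$ and $Y'$ differ. Partitioning by prefixes gives the covering condition with $c=2$. The minimum distance is $r=2^{-(M-1)/D}$, and $K=|\mathcal Y|=2r^{-D}$.

Cells of diameter less than $r$ are singletons. Definition 3 therefore holds with $q=G=1$ whenever the features in each slot lie within distance $r^\nu$ of a common vector. The Lipschitz condition holds whenever the means in each slot differ by at most $r$.

*First bound.* Put $\epsilon=T^{-1/(\kappa+2)}$ and $\gamma=\epsilon/6$. If $D\le2\nu$, take $M=1$. Otherwise choose $M$ so that

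$$\epsilon^{1/\bar\nu}\le r<2^{1/D}\epsilon^{1/\bar\nu}.$$

In both cases, $r\ge\epsilon$ and $r^\nu\ge\epsilon$. Take $N=\lceil r^{2\nu}\epsilon^{-2}\rceil\le T$ contexts. With orthonormal vectors $\mathbf e_0$ and $\mathbf e_{i,Y}$, define

$$\phi(i,Y)=\tfrac12(\mathbf e_0+r^\nu\mathbf e_{i,Y}),\qquad\theta=\mathbf e_0+2\gamma r^{-\nu}\sum_{i=1}^N\mathbf e_{i,Y_i},$$

where $Y_i$ is the best decision in context $i$. Then $\|\theta\|^2\le1+8/36$, and Definitions 1–3 hold. The map $\phi$ does not depend on the $Y_i$. Moreover,

$$NK\ge2r^{2\nu-D}\epsilon^{-2}\ge\epsilon^{-\kappa}=36\,T\gamma^2.$$

Lemma 1 gives $\mathbb ER(T)\ge T\epsilon/48$.

*Second bound.* Choose $M$ with $4n\le K<8n$, so that $r\ge(4n)^{-1/D}$. Use distinct contexts, $\mathcal H=\mathbb R$, $\theta=1$, and

$$\phi_t(Y)=\tfrac12+\tfrac12r^{\bar\nu}\,\mathbf 1\{Y=Y_t^*\}.$$

The $Y_t^*$ are drawn independently and uniformly before the interaction. Every realization satisfies Definitions 1–3.

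Earlier slots and evaluations at earlier contexts reveal nothing about $Y_t^*$. With $n$ evaluations and one final choice, the learner selects $Y_t^*$ with probability at most $(n+1)/K\le1/2$. Its expected regret is therefore at least $Tr^{\bar\nu}/4$ for some realization. □

**Proof of Theorem 3.** We place one bump in each of several contexts, as in [5], and choose the width so that the Lipschitz condition holds.

Put $d=D+3$ and $s=(d+1)/2$. For $m\ge2$, the ReLU NTK and the Laplace kernel have the same reproducing kernel Hilbert space on $\mathbb S^{d-1}$, with equivalent norms [23], [24]. On $\mathbb R^d$, the space of the Laplace kernel is the Sobolev space $W^{s,2}$. Restriction to the sphere is therefore a bounded map from $W^{s,2}(\mathbb R^d)$ to the NTK space. In particular, constant functions belong to the NTK space.

Let $r=T^{-1/(D+3)}$. Take maximal $3r$-separated sets $\{\omega^1,\dots,\omega^N\}\subset\mathbb S^1$ and $\mathcal Y\subset\mathbb S^D$. Then $N\asymp r^{-1}$ and $K=|\mathcal Y|\asymp r^{-D}$. The covering condition holds with $c$ depending only on $D$. Distinct inputs $(\omega^i,Y)/\sqrt2$ are more than $2r$ apart.

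Fix a smooth function $B:\mathbb R^d\to[0,1]$, supported in the unit ball, with $B(0)=1$. Given best decisions $Y_i$, put $z_i=(\omega^i,Y_i)/\sqrt2$ and

$$F(z)=\gamma\sum_{i=1}^NB\Big(\frac{z-z_i}r\Big),\qquad\gamma=ar,$$

where $a\le1/4$ is a small constant. Let the utilities be Bernoulli with mean $1/2+F$.

The bumps have disjoint supports. Thus $F$ is $1$-Lipschitz once $a\|\nabla B\|_\infty\le1$. For each integer $k\ge0$, disjointness also gives $\|F\|_{W^{k,2}}^2=O(N\gamma^2r^{d-2k})$. Take an integer $k\ge s$. The interpolation inequality $\|F\|_{W^{s,2}}\le C\|F\|_{L^2}^{1-s/k}\|F\|_{W^{k,2}}^{s/k}$ yields

$$\|F\|_{W^{s,2}}^2=O(N\gamma^2r^{-1})=O(1).$$

Hence $1/2+F$ has NTK norm at most a constant $S$ that depends only on $D$ and $m$.

Finally, $T\gamma^2=a^2r^{-D-1}\le NK/32$ when $a$ is small enough. Lemma 1 gives

$$\mathbb ER(T)\ge\frac{arT}8=\frac a8\,T^{\frac{D+2}{D+3}}.\qquad\square$$
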